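\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Bal}{Bal}

\begin{document}

\title{On the Exact Number of Normal Agents That Byzantine-Tolerant Policy Evaluation Can Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider decentralized policy evaluation with $d$ linear features by $n$ agents with heterogeneous rewards, at most $f$ of which are Byzantine. The set $\N$ of normal agents must converge to the value function of a weighted average of their rewards, in which at least $\nu$ weights are at least $\xi>0$. Hairi, Fang, Zhang, Velasquez and Liu showed that this is impossible for $\nu>|\N|-f$, the threshold known to be tight in noiseless scalar optimization. We show that for learning from samples this bound is not tight, even when $d=1$. Whenever $|\N|<n$, the problem is unsolvable for $\nu>|\N|-(d+1)f$, and if $n\le(d+2)f$ then convergence to a weighted average cannot be guaranteed at all. The reason is that Byzantine agents can imitate unlucky normal agents infinitely often. We then give a matching algorithm. For $n>(d+2)f$, it converges almost surely and in mean square, and it attains $\nu=|\N|-(d+1)f$ with $\xi=1/(\nu+d)$. This weight is exactly optimal when $\nu\le f$, and for larger $\nu$ no algorithm exceeds $1/(\nu+(\sqrt2-1)d)$. The weight guarantee comes from a central point theorem with equal weights, which we derive from the Borsuk--Ulam theorem.
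\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), agents act in a shared environment, receive private rewards, and exchange messages without a server \cite{Zhang18}. A basic step is policy evaluation: for a fixed policy, all agents should learn the value function of the team reward. Without faults, the team reward is the uniform average of the local rewards.

Suppose now that up to $f$ of the $n$ agents are Byzantine and may send arbitrary messages. Hairi, Fang, Zhang, Velasquez and Liu \cite{Hairi24} showed that the uniform average over the set $\N$ of normal agents cannot be learned. They proposed the weaker target
\begin{equation}
V_\alpha(s)=\E\bigg[\sum_{t=0}^{\infty}\gamma^t\sum_{i\in\N}\alpha_i r^i(s_t,a_t)\,\Big|\,s_0=s\bigg],\label{eq:value}
\end{equation}
where $\alpha$ is a probability vector with at least $\nu$ entries of size at least $\xi$. The normal agents must converge in mean square to a common parameter that represents such a target. The main theorem of \cite{Hairi24} (Theorem~2 there) states that, for every $\xi>0$, this is impossible when $\nu>|\N|-f$. The algorithm in that paper reaches consensus for scalar features, but its iterates need not have a limit. This leaves open which pairs $(\nu,\xi)$ can be achieved.

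One might expect $|\N|-f$ to be the answer at least for scalar features, because Su and Vaidya \cite{SuVaidya15} attain it when each agent knows its local objective exactly. We show that sampling changes the answer. A normal agent's estimate can be wrong for an arbitrarily long time, so an algorithm must eventually accept a revised report. Byzantine agents can exploit this by revising their reports forever. If the algorithm converges, a single limit must be acceptable for all of these reports, and this costs $f$ further weights.

Our contributions are as follows, where $d$ is the number of features.
\begin{itemize}
\item Theorem~\ref{thm:count} lowers the bound $|\N|-f$ to $|\N|-(d+1)f$ for every $|\N|<n$. For scalar features the new bound is $|\N|-2f$. The theorem also shows that $n\ge(d+2)f+1$ is necessary for convergence to any weighted average.
\item Theorem~\ref{thm:weight} bounds the weight at the largest count $\nu=|\N|-(d+1)f$. It gives $\xi\le1/(\nu+\kappa d)$, where $\kappa=1$ if $\nu\le f$, and $\kappa=\max\{\sqrt2-1,\,f/(f+d)\}$ otherwise.
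\item Theorem~\ref{thm:alg} gives a convergent algorithm that attains this count with $\xi=1/(\nu+d)$ whenever $n\ge(d+2)f+1$. Thus both the resilience and the count in Theorem~\ref{thm:count} are exact.
\end{itemize}

\section{Related work}

\subsection{Fault-free policy evaluation}
Temporal difference (TD) learning is due to Sutton \cite{Sutton88}, and its limit under linear function approximation was identified in \cite{TVR97}. Least-squares TD \cite{BB96} estimates the same limit by solving an empirical linear system; we use it as the local estimator. Decentralized TD learning for the uniform team reward is analyzed in \cite{Zhang18,Doan19}.

\subsection{Distributed learning with Byzantine agents}
The formulation by weights originates with Su and Vaidya \cite{SuVaidya15,SuVaidya16}. For scalar convex costs known exactly to their owners, they proved that $\nu=|\N|-f$ is optimal and attained it with $\xi=\max\{1/n,1/(2\nu)\}$ \cite{SuVaidya15}. The closest work to ours is \cite{Hairi24}, which carried their impossibility argument over to policy evaluation. Wu et al.\ \cite{Wu21} analyze TD learning with trimmed means and prove convergence to a neighborhood of the desired point. Lee and Panagou \cite{Lee26} recently obtained exact convergence in a weaker fault model, where links are attacked but all agents follow the protocol.

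For fixed vector inputs, agreement inside the convex hull of the normal inputs requires $n\ge\max\{3,d+1\}f+1$ in synchronous systems, and approximate agreement requires $n\ge(d+2)f+1$ in asynchronous systems. Both bounds are tight \cite{VG13,MH13}. Our point configurations adapt the simplex configurations of those papers. Our network is synchronous, and yet Theorem~\ref{thm:count} produces the asynchronous threshold.

We borrow three further ideas. Alternating between two hypotheses to prevent convergence is a standard argument in identification in the limit \cite{Gold67}. Ordering objects by their most recent occurrence, to isolate those that occur infinitely often, is the latest appearance record of \cite{GH82}. Finally, Karasev \cite{Karasev12} proved a topological central point theorem by finding a large fiber of an even map on a sphere, using a lemma of Yang \cite{Yang55}. We follow that strategy with a different map, built from truncated values of polynomials, which gives control of the individual weights.

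\section{Byzantine Policy Evaluation in Multi-Agent Reinforcement Learning}
We write $[n]=\{1,\dots,n\}$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and $e_1,\dots,e_d$ is the standard basis of $\R^d$.

{\bf 1) System model:}
We use the model of \cite{Hairi24}.

\begin{definition}[Networked multi-agent MDP]
There are $n$ agents on a complete synchronous network, a finite state space $\mathcal S$, finite action sets, and a discount factor $\gamma\in(0,1)$. At time $t$, each agent $i$ independently draws $a^i_t\sim\pi^i(\cdot|s_t)$. With $a_t$ denoting the joint action, agent $i$ receives $r^i_{t+1}=r^i(s_t,a_t)$, and $s_{t+1}\sim P(\cdot|s_t,a_t)$. One round of messages may be exchanged per time step.
\end{definition}

Agent $i$ observes the states, its own actions, its own rewards and the messages sent to it. It learns about its reward function only through these samples. Its parameter $w^i_t\in\R^d$ may be any function of its observations up to time $t$ and of private random coins.

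\begin{definition}[Byzantine agents]
An unknown fixed set $\F\subseteq[n]$ with $|\F|\le f$ is Byzantine, and $\N=[n]\setminus\F$. Byzantine agents draw their actions from their policies, but they may send arbitrary messages, including different messages to different agents. An \emph{execution} of an algorithm is specified by the MDP, the policy, the features, the set $\F$ and its strategy.
\end{definition}

As in \cite{Hairi24}, rewards are deterministic functions of $(s,a)$. We also comment on \emph{random rewards}, meaning that the vector of rewards is drawn afresh at each step from a law that depends on $(s_t,a_t)$.

{\bf 2) Technical assumptions:}
The following assumptions, also from \cite{Hairi24}, hold throughout.
\begin{assumption}\label{as:chain}
The chain $(s_t)$ is irreducible and aperiodic. Its stationary law is $d_\pi$.
\end{assumption}
\begin{assumption}
All rewards have absolute value at most $r_{\max}$.
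\end{assumption}
\begin{assumption}\label{as:feat}
Values are approximated by $\phi(s)^Tw$, where $\|\phi(s)\|\le1$ and the vectors $\phi(s)$ span $\R^d$.
\end{assumption}
\begin{assumption}
We have $f\ge1$ and $n\ge3f+1$.
\end{assumption}

\section{General results in Byzantine faulty multi-agent policy evaluation}\label{sec:results}

{\bf 1) TD fixed points:}
With expectations taken over a stationary transition $(s,a,s')$, put
\[
\Gamma=\E[\phi(s)\phi(s)^T],\qquad A=\E[\phi(s)(\phi(s)-\gamma\phi(s'))^T],\qquad b_i=\E[\phi(s)r^i(s,a)].
\]
The matrix $\Gamma$ is positive definite, and $u^TAu\ge(1-\gamma)u^T\Gamma u$ by the Cauchy--Schwarz inequality. Hence $A$ is invertible. We call $x_i=A^{-1}b_i$ the \emph{local fixed point} of agent $i$. The TD fixed point for \eqref{eq:value} is $\sum_i\alpha_ix_i$. In \cite{Hairi24} the target is written as $\sum_i\alpha_ib_i$. All our statements and proofs hold for that convention too, after replacing $A$ and its estimates by the identity matrix.

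{\bf 2) Byzantine faulty policy evaluation problems:}
For an index set $H$ and vectors $z=(z_i)_{i\in H}$, define the admissible set
\[
W_{\nu,\xi}(z;H)=\Big\{\sum_{i\in H}\alpha_iz_i:\ \alpha\ge0,\ \sum_{i\in H}\alpha_i=1,\ |\{i:\alpha_i\ge\xi\}|\ge\nu\Big\}.
\]
It is a finite union of polytopes, so it is closed.

\begin{problem}[Weighted average]\label{pr:hull}
Find an algorithm such that, in every execution, there is a random vector $w^*$ with $w^*\in\conv\{x_i:i\in\N\}$ almost surely and $\E\|w^i_t-w^*\|^2\to0$ for all $i\in\N$. We call such an algorithm \emph{correct}.
\end{problem}

\begin{problem}[$(\nu,\xi)$-admissible problem with $h$ normal agents]\label{pr:adm}
Given $\xi>0$ and integers $\nu\ge1$ and $n-f\le h\le n$, find a correct algorithm such that $w^*\in W_{\nu,\xi}(x;\N)$ almost surely in every execution with $|\N|=h$.
\end{problem}

These are Problems~3 and~4 of \cite{Hairi24}, with the dependence on $|\N|$ made explicit. We allow $w^*$ to be random because it depends on the Byzantine messages, which may be random. This only strengthens the impossibility results. Since $W_{1,1/n}(x;\N)$ is the whole convex hull, every correct algorithm solves Problem~\ref{pr:adm} with $(\nu,\xi)=(1,1/n)$ for every $h$.

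{\bf 3) Main theoretical results:}

\begin{theorem}\label{thm:count}
Let $\xi>0$.
\begin{enumerate}
\item[(a)] If $n\le(d+2)f$, then Problem~\ref{pr:hull} has no solution.
\item[(b)] If $h<n$, then Problem~\ref{pr:adm} has no solution for $\nu>h-(d+1)f$.
\item[(c)] If $h=n$, then Problem~\ref{pr:adm} has no solution for $\nu>n-df$. If random rewards are allowed, the bound in (b) holds for $h=n$ as well.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:weight}
Let $n>(d+2)f$, $h<n$ and $\nu=h-(d+1)f$. Problem~\ref{pr:adm} has no solution for $\xi>1/(\nu+\kappa d)$, where
\[
\kappa=\begin{cases}1,&\nu\le f,\\ \max\{\sqrt2-1,\ f/(f+d)\},&\nu>f.\end{cases}
\]
\end{theorem}

The hard instances can be built on any chain and any features that satisfy Assumptions~\ref{as:chain} and~\ref{as:feat}, even if these and the joint policy are known to all agents. In the tabular case $d=|\mathcal S|$, so Problem~\ref{pr:hull} already needs more than $(|\mathcal S|+2)f$ agents. Both theorems extend to incomplete networks, which the complete network can simulate.

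The extra loss of $f$ comes from uncertainty in each agent's reward samples. In the present model this uncertainty is supplied by the unobserved actions of other agents. We do not claim the bounds for models in which rewards are deterministic and joint actions are public.

\section{Byzantine-tolerant Decentralized Least-Squares Temporal Difference Learning}\label{sec:alg}
In this section $n\ge(d+2)f+1$. The algorithm suspends the $f$ agents whose reports most recently made a large jump, and aggregates the other reports.

{\bf 1) Handling inconsistent messages:}
We use the interactive consistency protocol of Pease, Shostak and Lamport \cite{PSL80}. For $n\ge3f+1$, it takes one input from each agent and runs for $f+1$ rounds. All normal agents then hold the same list of $n$ values, and the entry of each normal agent is its input. Entries that are not vectors in $\R^d$ are replaced by $0$.

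{\bf 2) Balanced point subroutine:}
For $\emptyset\ne J\subseteq H$, let
\[
Q(z;H,J)=\Big\{\sum_{i\in H}\alpha_iz_i:\ \alpha\ge0,\ \sum_{i\in H}\alpha_i=1,\ \alpha_j\ge\alpha_i\ \text{for all }j\in J,\ i\in H\Big\}.
\]
This polytope consists of the averages in which all members of $J$ share the largest weight.

\begin{definition}[Balanced point]
Let $H\subseteq[n]$ with $|H|\ge(d+1)f+1$. A \emph{pattern} $\sigma$ assigns to each $F\subseteq H$ with $|F|\le f$ a set $J_F\subseteq H\setminus F$ of size $|H\setminus F|-df$. For $\delta\ge0$, define the compact convex set
\[
Y_\sigma(z,\delta)=\{y\in\R^d:\ \dist(y,Q(z;H\setminus F,J_F))\le\delta\ \text{for all such }F\}.
\]
Fix an order on the finitely many patterns. Then $\Bal(z,H,\delta)$ is the point of least norm in the first nonempty set $Y_\sigma(z,\delta)$.
\end{definition}

Lemma~\ref{lem:center} in the Appendix shows that a nonempty set always exists, even for $\delta=0$.

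{\bf 3) Policy evaluation for normal agents:}
Agents follow their policies at every step. At the times $T_k=(f+1)4^k$, $k\ge1$, agent $i$ forms
\[
\hat A_k=\frac1{T_k}\sum_{t<T_k}\phi(s_t)(\phi(s_t)-\gamma\phi(s_{t+1}))^T,\qquad
\hat b_{k,i}=\frac1{T_k}\sum_{t<T_k}\phi(s_t)r^i_{t+1}.
\]
Its local estimate is $\hat x_{k,i}=\hat A_k^{-1}\hat b_{k,i}$ if $\hat A_k$ is invertible and this vector has norm at most $k$. Otherwise $\hat x_{k,i}=0$. Algorithm~\ref{alg} combines these estimates, and $w^i_t$ denotes the value of its variable $w^i$ at time $t$.

\begin{algorithm}[t]
Set $w^i\leftarrow0$, and $\ell_j\leftarrow0$, $z_{0,j}\leftarrow0$ for all $j\in[n]$\;
\For{$k=1,2,\dots$}{
At time $T_k$, run interactive consistency with input $\hat x_{k,i}$, obtaining $z_k=(z_{k,1},\dots,z_{k,n})$\;
\emph{Flag} every $j\in[n]$ with $\|z_{k,j}-z_{k-1,j}\|>k2^{-k}$ by setting $\ell_j\leftarrow k$\;
\emph{Suspend} for this epoch the $f$ agents with the largest $\ell_j$, breaking ties by index, and let $H_k$ be the other $n-f$ agents\;
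Set $w^i\leftarrow y_k:=\Bal(z_k,H_k,\delta_k)$, where $\delta_k=(k+2)2^{-k}$\;
}
\caption{Least-squares TD with suspension, for normal agent $i$.}\label{alg}
\end{algorithm}

{\bf 4) Main theoretical results for Algorithm~\ref{alg}:}

\begin{theorem}\label{thm:alg}
Let $n\ge(d+2)f+1$, with deterministic or random rewards. In every execution of Algorithm~\ref{alg}, the normal agents hold a common parameter $w_t$, and the following hold for every integer $1\le\nu\le|\N|-(d+1)f$.
\begin{enumerate}
\item[(a)] The sequence $w_t$ converges almost surely and in mean square to a limit $w^*$.
\item[(b)] Almost surely, $w^*$ is a convex combination of $(x_i)_{i\in\N}$ whose largest weight is shared by at least $|\N|-(d+1)f$ agents. Moreover, $w^*\in W_{\nu,1/(\nu+d)}(x;\N)$.
\item[(c)] There is a constant $C$, independent of the Byzantine strategy, such that for $t\ge2$,
\[
\E\,\dist\big(w_t,W_{\nu,1/(\nu+d)}(x;\N)\big)^2\le C\,\frac{\log^2t}{t}.
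\]
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:count} and~\ref{thm:alg}, Problem~\ref{pr:hull} is solvable if and only if $n>(d+2)f$. In that case, for $h<n$ and $0<\xi\le1/(\nu+d)$,
\[
\text{Problem~\ref{pr:adm} is solvable}\quad\Longleftrightarrow\quad\nu\le h-(d+1)f.
\]
At the largest count we have $\nu+d<h$. Hence each of the $\nu$ agents receives more than the weight $1/h$ that it has in the uniform average, whatever the dimension.

The algorithm needs neither $|\N|$ nor the mixing time, and it uses $O(f\log t)$ communication rounds up to time $t$. Its aggregation step enumerates patterns, so we make no claim of computational efficiency.

\section{Proofs for Theorems in Section~\ref{sec:results}}
Both proofs use the following lemma. It says that one point must be admissible for both of two reports between which a set $B$ of agents can alternate.

\begin{lemma}\label{lem:switch}
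Let $B\subseteq[n]$ with $|B|\le f$, and let $v\in\R^d$ and $x_i\in\R^d$ for $i\notin B$. For $\theta\in\{0,1\}$, let $x^\theta$ have entries $x_i$ outside $B$ and $\theta v$ on $B$. Consider finitely many \emph{scenarios} $(\theta_l,F_l,\nu_l,\xi_l)$, $l=1,\dots,K$, with $F_l\subseteq[n]\setminus B$ and $1\le|F_l|\le f$. Suppose that one algorithm solves the $(\nu_l,\xi_l)$-admissible problem with $n-|F_l|$ normal agents for every $l$. Then the sets
\[
W_l=W_{\nu_l,\xi_l}(x^{\theta_l};[n]\setminus F_l),\qquad l=1,\dots,K,
\]
have a common point. If $B=\emptyset$, or if random rewards are allowed, then $F_l=\emptyset$ is also permitted.
\end{lemma}

\begin{proof}
Fix a chain, an initial state and features satisfying the assumptions, with transitions that do not depend on the actions. Every agent has actions $\{1,2,3\}$ and the uniform policy. The reward $\rho_u(s)=\phi(s)^T\Gamma^{-1}Au$ has local fixed point $u$. Multiplying $v$ and all $x_i$ by a positive constant does not affect the conclusion, so we may assume that all rewards below are bounded by $r_{\max}$.

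For a sequence $p=(p_t)_{t\ge0}$ with values in $\{1/3,2/3\}$, define an experiment $X(p)$ as follows. Let $Z_t=2$ with probability $p_t$, and $Z_t=-1$ otherwise. These variables are independent of each other and of the states, actions and private coins. Every agent runs the algorithm faithfully, with reward input $\rho_{x_i}(s_t)$ for $i\notin B$ and $Z_t\rho_v(s_t)$ for $i\in B$. Write $\E_p$ for expectation in $X(p)$.

\emph{Step 1: every experiment has a limit.}
The experiment $X(p)$ is an execution with Byzantine set $B$, whose members generate the $Z_t$ and ignore their true rewards. The algorithm is correct, so there is a random vector $w^*$, depending on $p$, with
\begin{equation}
\E_p\|w^i_t-w^*\|^2\to0\qquad\text{for all }i\notin B.\label{eq:limit}
\end{equation}

\emph{Step 2: constant sequences.}
For each $l$, fix an agent $i_l\notin B\cup F_l$, which exists because $n>2f$. Suppose that $p_t=(1+\theta_l)/3$ for all $t$, so that $\E_pZ_t=\theta_l$. We realize $X(p)$ as an execution with Byzantine set $F_l$.

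Choose $g\in F_l$. Let $\chi(a)=2$ for $a\le1+\theta_l$ and $\chi(a)=-1$ otherwise. Take the deterministic rewards
\[
r^i(s,a)=\rho_{x_i}(s)\quad(i\notin B),\qquad r^i(s,a)=\chi(a^g)\rho_v(s)\quad(i\in B).
\]
Their local fixed points are $x^{\theta_l}$. Agent $g$ executes its true actions, but it runs the algorithm on an independent sequence of uniform dummy actions. All other agents run the algorithm faithfully. The true actions of $g$ then affect the run only through $Z_t=\chi(a^g_t)$, so the parameters have the same joint law as in $X(p)$. If $B=\emptyset$, no agent $g$ is needed. With random rewards it is not needed either, since $Z_t\rho_v(s_t)$ can be the true reward of the agents in $B$.

Agent $i_l$ is normal in this execution, and therefore
\begin{equation}
\E_p\dist(w^{i_l}_t,W_l)^2\to0.\label{eq:near}
\end{equation}

\emph{Step 3: eventually constant sequences.}
Suppose only that $p_t=(1+\theta_l)/3$ for $t\ge T$. The law of $X(p)$ has density at most $2^T$ with respect to the law in Step~2. Hence \eqref{eq:near} still holds.

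\emph{Step 4: switching.}
Let $l(1),l(2),\dots$ run cyclically through $1,\dots,K$. We construct deterministic times $0=\tau_0<\tau_1<\cdots$ and a sequence $p$ that equals $(1+\theta_{l(k)})/3$ on $[\tau_{k-1},\tau_k)$. Given $p$ before time $\tau_{k-1}$, extend it provisionally by this constant forever. By Step~3 there is $\tau_k>\tau_{k-1}$ with
\begin{equation}
\E_p\dist\big(w^{i_{l(k)}}_{\tau_k},W_{l(k)}\big)^2\le1/k.\label{eq:phase}
\end{equation}
The left side depends only on $p_0,\dots,p_{\tau_k-1}$. So \eqref{eq:phase} holds for all $k$ under the final sequence $p$.

Let $w^*$ be the limit \eqref{eq:limit} for this final sequence. For every $k$ with $l(k)=l$,
\[
\E_p\dist(w^*,W_l)^2\le2\,\E_p\|w^*-w^{i_l}_{\tau_k}\|^2+2/k.
\]
The right side tends to zero along these $k$. Since each $W_l$ is closed, $w^*$ almost surely lies in all of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}
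\begin{proof}
Let $d'=\min\{d,\lceil n/f\rceil-2\}$. Then $d'\ge1$ and $n>(d'+1)f$. We first show that, for $h<n$, Problem~\ref{pr:adm} has no solution when
\begin{equation}
\nu>h-(d'+1)f.\label{eq:claim}
\end{equation}
Suppose that it has one. Partition $[n]$ into sets $B,G_1,\dots,G_{d'}$ of size $f$ and a set $O$ of size $n-(d'+1)f$. Put $x_i=e_j$ on $G_j$, $x_i=0$ on $O$, and $v=e_1$. Let $q=n-h$. Choose $F^*\subseteq O\cup G_1$ of size $q$ with as many members in $O$ as possible. Apply Lemma~\ref{lem:switch} to the scenarios
\[
(0,G_j,1,1/n)\quad(1\le j\le d'),\qquad(1,F^*,\nu,\xi),
\]
and let $y$ be a common point.

The scenario with $G_j$ places $y$ in the convex hull of $0$ and the vectors $e_m$ with $m\le d'$, $m\ne j$. Together these scenarios force $y=0$.

In the last scenario, the number of agents outside $F^*$ with vector $0$ is
\[
\max\{|O|-q,0\}=\max\{h-(d'+1)f,0\}<\nu.
\]
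Every other agent has a standard basis vector, so one such vector receives weight at least $\xi$. The coordinates of $y$ then sum to at least $\xi$, which is a contradiction.

For (a), if $n\le(d+2)f$ then $n\le(d'+2)f$. A correct algorithm would solve Problem~\ref{pr:adm} with $h=n-f$, $\nu=1$ and $\xi=1/n$. These values satisfy \eqref{eq:claim}, so there is no correct algorithm.

For the remaining parts we may therefore assume $n>(d+2)f$. Then $d'=d$, and (b) follows. With random rewards, the same argument applies to $h=n$ with $F^*=\emptyset$. For deterministic rewards and $h=n$, use it with $B=F^*=\emptyset$ and $|O|=n-df$. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weight}}
\begin{proof}
Suppose that Problem~\ref{pr:adm} has a solution. Partition $[n]$ into sets $B,G_0,\dots,G_d$ of size $f$ and a set $O$ of size $n-(d+2)f$. Let $q=n-h$, so that $\nu=|O|+f-q$, and let $m=\min\{f,\nu\}$. For numbers $\lambda_1,\dots,\lambda_d\in(0,1]$ chosen below, put
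\[
x_i=-\frac{e_1+\dots+e_d}{m}\ \text{ on }G_0,\qquad x_i=\frac{e_j}{\lambda_j}\ \text{ on }G_j\ (j\ge1),\qquad x_i=0\ \text{ on }O,\qquad v=\frac{e_1}{\lambda_1}.
\]
Let $F^*$ consist of $f-m$ agents of $G_0$ and $q-f+m=\min\{q,|O|\}$ agents of $O$. Then $|F^*|=q$, and outside $F^*$ there remain $m$ agents of $G_0$ and $\nu-m$ agents of $O$.

Apply Lemma~\ref{lem:switch} to the scenarios $(0,G_j,1,1/n)$, $0\le j\le d$, and $(1,F^*,\nu,\xi)$. The scenario with $G_0$ makes every coordinate of a common point nonnegative. For $j\ge1$, the scenario with $G_j$ makes coordinate $j$ nonpositive. So the common point is $0$.

Divide the weights in the last scenario by $\xi$. We obtain masses $\beta_i\ge0$, $i\notin F^*$, with
\[
\sum_i\beta_i=1/\xi,\qquad\sum_i\beta_ix^1_i=0,
\]
and at least $\nu$ agents are \emph{heavy}, meaning that $\beta_i\ge1$. Write the total mass of $G_0\setminus F^*$ as $mu$. Coordinate $j$ of the second equation shows that the agents at $e_j/\lambda_j$ have total mass $u\lambda_j$.

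If $u<1$, then at most $m-1$ agents of $G_0$ are heavy, and no agent at any $e_j/\lambda_j$ is heavy. This leaves at most $\nu-1$ heavy agents. Hence $u\ge1$. At most $m+\sum_j\lfloor u\lambda_j\rfloor$ heavy agents lie outside $O$, so
\begin{equation}
\frac1\xi\ge mu+\sum_{j=1}^du\lambda_j+\max\Big\{0,\ \nu-m-\sum_{j=1}^d\lfloor u\lambda_j\rfloor\Big\}.\label{eq:mass}
\end{equation}

If $\nu\le f$, then $m=\nu$. Taking all $\lambda_j=1$ gives $1/\xi\ge\nu+d$, as required. If $\nu>f$, then $m=f$, and \eqref{eq:mass} gives
\begin{equation}
\frac1\xi-\nu\ge f(u-1)+\sum_{j=1}^d\big(u\lambda_j-\lfloor u\lambda_j\rfloor\big).\label{eq:excess}
\end{equation}
We use two choices of the $\lambda_j$.

First take all $\lambda_j=f/(f+d)$. If $u<1+d/f$, the sum in \eqref{eq:excess} is at least $df/(f+d)$. Otherwise $f(u-1)\ge d$. In both cases $1/\xi-\nu\ge df/(f+d)$.

Next take $\lambda_j=j/D$, where $D=d+1$, and let $k=\lfloor u\rfloor\ge1$. Then $\sum_ju\lambda_j=ud/2$, and
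\[
\sum_{j=1}^d\lfloor uj/D\rfloor=\sum_{l=1}^k\big(D-\lceil lD/u\rceil\big)\le Dk-\frac{Dk(k+1)}{2u}.
\]
Using $f(u-1)\ge u-1$ and the inequality of arithmetic and geometric means,
\[
\frac1\xi-\nu\ge\frac{(D+1)u}{2}+\frac{Dk(k+1)}{2u}-Dk-1\ge\sqrt{D(D+1)k(k+1)}-Dk-1.
\]
Let $c=\sqrt2-1$, so that $c^2+2c=1$. For $j\ge1$ we have $j(j+1)-(j+c)^2=(j-1)c^2\ge0$. The last bound is therefore at least
\[
(D+c)(k+c)-Dk-1\ge cd+2c+c^2-1=cd.\qedhere
\]
\end{proof}

\section{Conclusion}
Byzantine-tolerant policy evaluation can converge to a weighted average of the normal agents exactly when $n>(d+2)f$. When faults are present, the largest number of weights that can be kept above a fixed positive level is exactly $|\N|-(d+1)f$. At this count the weight $1/(\nu+d)$ is attainable, and it is optimal for $\nu\le f$.

Three questions remain. For $\nu>f$, the reciprocal of the optimal weight is only located between $\nu+\kappa d$ and $\nu+d$, although $\kappa\to1$ as $f/d\to\infty$. For deterministic rewards and executions with no faulty agent, the optimal count is only located between $n-(d+1)f$ and $n-df$. Finally, we do not know whether the guarantees of Theorem~\ref{thm:alg} can be met with polynomial computation.

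\appendix

\subsection{Properties of the balanced point}
We use the Borsuk--Ulam theorem in the following form \cite{Matousek03}: every continuous odd map from the unit sphere of $\R^{L+1}$ to $\R^L$ has a zero. The last step of the next proof is a direct version of the fiber argument of \cite{Yang55,Karasev12}.

\begin{lemma}[Central point with equal weights]\label{lem:center}
Let $H\subseteq[n]$ with $|H|\ge(d+1)f+1$, and let $z_i\in\R^d$ for $i\in H$. There is $y\in\R^d$ with the following property. For every $F\subseteq H$ with $|F|\le f$, there is $J_F\subseteq H\setminus F$ of size $|H\setminus F|-df$ such that $y\in Q(z;H\setminus F,J_F)$.
\end{lemma}

\begin{proof}
Let $L=(d+1)f$. Identify real polynomials of degree at most $L$ with their coefficient vectors in $\R^{L+1}$, and let $S$ be the unit sphere.

\emph{An even map.}
There is $\varepsilon>0$ such that, for every $0\le m\le L$,
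\begin{equation}
p\in S,\ \deg p\le m\quad\Longrightarrow\quad|\{i\in H:|p(i)|<\varepsilon\}|\le m.\label{eq:roots}
\end{equation}
Indeed, for each $I\subseteq H$ of size $m+1$, the continuous function $p\mapsto\max_{i\in I}|p(i)|$ is positive on the compact set $\{p\in S:\deg p\le m\}$. Let $\varepsilon$ be the least of its minima over the finitely many pairs $(m,I)$. For $p\in S$, define
\[
\alpha_i(p)=\frac{\min\{\varepsilon,|p(i)|\}}{\sum_{j\in H}\min\{\varepsilon,|p(j)|\}},\qquad\psi(p)=\sum_{i\in H}\alpha_i(p)z_i.
\]
The denominator is positive because $|H|>L$. So $\psi:S\to\R^d$ is continuous, and $\psi(-p)=\psi(p)$.

\emph{Linear conditions for each fault set.}
Let $F\subseteq H$ have size $q\le f$. Let $g_F(p)\in\R^f$ list the $q$ values $p(i)$, $i\in F$, followed by the $f-q$ coefficients of $p$ of degree greater than $df+q$. The map $g_F$ is linear.

Suppose that $p\in S$ and $g_F(p)=0$. Then $\alpha(p)$ vanishes on $F$, and $\deg p\le df+q$. By \eqref{eq:roots}, at least $|H|-q-df$ indices satisfy $|p(i)|\ge\varepsilon$. These indices lie outside $F$ and share the largest weight. Thus $\psi(p)\in Q(z;H\setminus F,J)$ for some $J$ of the required size. It therefore suffices to show that the compact sets
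\[
K_F=\{\psi(p):p\in S,\ g_F(p)=0\}
\]
have a common point.

\emph{A common point.}
Suppose that they have none. Their complements then form an open cover of a $d$-simplex containing $\psi(S)$. Subdivide this simplex barycentrically, at least once, until the star of every vertex $v$ is disjoint from some set $K_{F(v)}$. This is possible by the Lebesgue number lemma. Color each vertex by the dimension of the face of the previous subdivision whose barycenter it is. The colors lie in $\{0,\dots,d\}$, and the vertices of each simplex have distinct colors.

Let $\mu_v$ be the continuous piecewise affine function that equals $1$ at $v$ and $0$ at all other vertices. Define $G=(G_0,\dots,G_d):S\to(\R^f)^{d+1}=\R^L$ by
\[
G_c(p)=\sum_{v\text{ of color }c}\mu_v(\psi(p))\,g_{F(v)}(p).
\]
The map $G$ is continuous and odd, so it has a zero $p$. Choose $v$ with $\mu_v(\psi(p))>0$, and let $c$ be its color. No other vertex of color $c$ has a positive coefficient at $\psi(p)$, so $G_c(p)=0$ gives $g_{F(v)}(p)=0$. Then $\psi(p)$ lies both in $K_{F(v)}$ and in the star of $v$, which is a contradiction.
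\end{proof}

\begin{lemma}\label{lem:round}
For every integer $1\le\nu\le|J|$, we have $Q(z;H,J)\subseteq W_{\nu,1/(\nu+d)}(z;H)$.
\end{lemma}

\begin{proof}
Let $y=\sum_i\alpha_iz_i$, where the members of $J$ share the largest weight. If that weight is at least $1/(\nu+d)$, we are done. Otherwise $(\nu+d)\alpha$ belongs to the polytope
\[
\Big\{\beta\in[0,1]^H:\ \sum_i\beta_i=\nu+d,\ \ \sum_i\beta_iz_i=(\nu+d)y\Big\}.
\]
Take a vertex $\beta$ of this polytope. There are $d+1$ equality constraints, so at most $d+1$ coordinates of $\beta$ lie strictly between $0$ and $1$. Their sum is an integer smaller than $d+1$, and hence is at most $d$. Thus at least $\nu$ coordinates equal $1$. The weights $\beta/(\nu+d)$ represent $y$ as required.
\end{proof}

The chosen pattern may change under arbitrarily small changes of $z$. The tolerance $\delta_k$ ensures that the output converges nonetheless.

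\begin{lemma}\label{lem:stable}
Suppose that $\delta_k\to0$ and $\max_{i\in H}\|z_{k,i}-\bar z_i\|\le\delta_k$ for all large $k$. Then $\Bal(z_k,H,\delta_k)\to\Bal(\bar z,H,0)$.
\end{lemma}

\begin{proof}
For large $k$, a given weight vector produces averages of $z_k$ and of $\bar z$ that differ by at most $\delta_k$. So for every pattern $\sigma$,
\begin{equation}
Y_\sigma(\bar z,0)\subseteq Y_\sigma(z_k,\delta_k)\subseteq Y_\sigma(\bar z,2\delta_k).\label{eq:sandwich}
\end{equation}
The compact sets $Y_\sigma(\bar z,\delta)$ decrease to $Y_\sigma(\bar z,0)$ as $\delta\downarrow0$. Hence, for large $k$, the middle set in \eqref{eq:sandwich} is nonempty exactly when the left set is. There are finitely many patterns, so the chosen pattern is eventually the pattern $\sigma^*$ that defines $y^*=\Bal(\bar z,H,0)$.

By the first inclusion, the outputs eventually have norm at most $\|y^*\|$. By the second, all their accumulation points lie in $Y_{\sigma^*}(\bar z,0)$. This convex set has a unique point of least norm, so the outputs converge to $y^*$.
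\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
Below, $C$ denotes constants that depend neither on time nor on the Byzantine strategy. We first record a standard estimate for least-squares TD.

\begin{lemma}\label{lem:est}
Let $\Delta_k=\max_{i\in\N}\|\hat x_{k,i}-x_i\|$. Then $\E\Delta_k^2\le Ck^24^{-k}$, and $\Delta_k=o(k2^{-k})$ almost surely.
\end{lemma}

\begin{proof}
Messages do not affect the sampled trajectory. Fix $i\in\N$. Let $X_t$ be a fixed entry of $\phi(s_t)r^i_{t+1}-b_i$ or of $\phi(s_t)(\phi(s_t)-\gamma\phi(s_{t+1}))^T-A$. The variable $X_t$ is bounded. Its conditional mean given the trajectory up to $s_t$ is a function of $s_t$ with mean zero under $d_\pi$. A finite irreducible aperiodic chain mixes geometrically, so $|\E[X_tX_{t'}]|\le C\varrho^{|t-t'|}$ for some $\varrho\in(0,1)$. It follows that
\[
\eta_k=\|\hat A_k-A\|+\|\hat b_{k,i}-b_i\|\qquad\text{satisfies}\qquad\E\eta_k^2\le C4^{-k}.
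\]
In particular, $\E\sum_k(2^k\eta_k/k)^2<\infty$, so $\eta_k=o(k2^{-k})$ almost surely.

On the event $\eta_k\le1/(2\|A^{-1}\|)$, the matrix $\hat A_k$ is invertible and $\|\hat A_k^{-1}\|\le2\|A^{-1}\|$. If also $k\ge2\|A^{-1}\|r_{\max}$, the estimate is not reset to $0$, and
\[
\|\hat x_{k,i}-x_i\|=\big\|\hat A_k^{-1}\big(\hat b_{k,i}-b_i-(\hat A_k-A)x_i\big)\big\|\le C\eta_k.
\]
This gives the almost sure statement. The complementary event has probability at most $C4^{-k}$ by Markov's inequality, and $\|\hat x_{k,i}-x_i\|\le k+\|x_i\|$ always holds. Summing over $i\in\N$ gives the mean-square bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Each run of interactive consistency ends before the next one begins. All normal agents obtain the same $z_k$, with $z_{k,i}=\hat x_{k,i}$ for $i\in\N$. They therefore compute the same $H_k$ and $y_k$. The point $y_k$ exists by Lemma~\ref{lem:center}, since $|H_k|=n-f\ge(d+1)f+1$.

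\emph{Distance to the admissible set.}
Use the constraint for $F=\F\cap H_k$ in the definition of $y_k$. Here $H_k\setminus F=\N\cap H_k$ has at least $|\N|-f$ elements, so $|J_F|\ge|\N|-(d+1)f$. Replacing the reports of the normal agents by their local fixed points, and giving weight zero to suspended normal agents, yields
\begin{equation}
\dist(y_k,Q(x;\N,J_F))\le\delta_k+\Delta_k.\label{eq:track}
\end{equation}
By Lemmas~\ref{lem:round} and~\ref{lem:est}, the expected squared distance from $y_k$ to $W_{\nu,1/(\nu+d)}(x;\N)$ is at most $Ck^24^{-k}$. The output of epoch $k$ is held only at times $T_k\le t\le T_{k+2}$. This proves (c).

\emph{The suspended set stabilizes.}
Work on the probability-one event of Lemma~\ref{lem:est}. For $i\in\N$ we have
\[
\|z_{k,i}-z_{k-1,i}\|\le\Delta_k+\Delta_{k-1}=o(k2^{-k}),
\]
so $i$ is flagged only finitely often. The set $I$ of agents flagged infinitely often is thus contained in $\F$, and $|I|\le f$. For $j\in I$, the counter $\ell_j$ tends to infinity. For $j\notin I$, it is eventually constant. Hence the suspended set eventually consists of $I$ and a fixed set of $f-|I|$ other agents. So $H_k$ eventually equals a fixed set $H$ that is disjoint from $I$.

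\emph{Convergence.}
For large $k$, no agent of $H$ is flagged after epoch $k$. Its reports then converge to some $\bar z_j$, whether or not it is Byzantine, and
\[
\|z_{k,j}-\bar z_j\|\le\sum_{l>k}l2^{-l}=\delta_k\qquad(j\in H).
\]
Lemma~\ref{lem:stable} gives $y_k\to w^*:=\Bal(\bar z,H,0)$ almost surely. By \eqref{eq:track},
\[
\sup_k\|y_k\|\le\max_{i\in\N}\|x_i\|+2+\Big(\sum_k\Delta_k^2\Big)^{1/2}.
\]
The right side is square integrable by Lemma~\ref{lem:est}. Dominated convergence completes the proof of (a).

\emph{Weights of the limit.}
We have $\bar z_i=x_i$ for $i\in\N\cap H$. The constraint for $F=\F\cap H$ in the definition of $w^*$ gives
\[
w^*\in Q(x;\N\cap H,J_F)\subseteq Q(x;\N,J_F),\qquad|J_F|=|\N\cap H|-df\ge|\N|-(d+1)f.
\]
This is the first assertion of (b). The second follows from Lemma~\ref{lem:round}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BB96} S.~J. Bradtke and A.~G. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22:33--57, 1996.
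\bibitem{Doan19} T.~T. Doan, S.~T. Maguluri, and J.~Romberg. Finite-time analysis of distributed TD(0) with linear function approximation on multi-agent reinforcement learning. In \emph{ICML}, 2019.
\bibitem{Gold67} E.~M. Gold. Language identification in the limit. \emph{Information and Control}, 10:447--474, 1967.
\bibitem{GH82} Y.~Gurevich and L.~Harrington. Trees, automata, and games. In \emph{STOC}, 1982.
\bibitem{Hairi24} Hairi, M.~Fang, Z.~Zhang, A.~Velasquez, and J.~Liu. On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks. In \emph{WiOpt}, 2024. arXiv:2409.12882.
\bibitem{Karasev12} R.~N. Karasev. A topological central point theorem. \emph{Topology and its Applications}, 159, 2012. arXiv:1011.1802.
\bibitem{Lee26} H.~Lee and D.~Panagou. Fully Byzantine-resilient multi-agent reinforcement learning. arXiv:2609.25701, 2026.
\bibitem{Matousek03} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
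\bibitem{MH13} H.~Mendes and M.~Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. In \emph{STOC}, 2013.
\bibitem{PSL80} M.~Pease, R.~Shostak, and L.~Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2):228--234, 1980.
\bibitem{SuVaidya15} L.~Su and N.~H. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.
\bibitem{SuVaidya16} L.~Su and N.~H. Vaidya. Fault-tolerant multi-agent optimization: Optimal iterative distributed algorithms. In \emph{PODC}, 2016.
\bibitem{Sutton88} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3:9--44, 1988.
\bibitem{TVR97} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.
\bibitem{VG13} N.~H. Vaidya and V.~K. Garg. Byzantine vector consensus in complete graphs. In \emph{PODC}, 2013. arXiv:1302.2543.
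\bibitem{Wu21} Z.~Wu, H.~Shen, T.~Chen, and Q.~Ling. Byzantine-resilient decentralized TD learning with linear function approximation. arXiv:2009.11146, 2020.
\bibitem{Yang55} C.-T. Yang. On theorems of Borsuk--Ulam, Kakutani--Yamabe--Yujob\^o and Dyson, II. \emph{Annals of Mathematics}, 62(2):271--283, 1955.
\bibitem{Zhang18} K.~Zhang, Z.~Yang, H.~Liu, T.~Zhang, and T.~Ba\c{s}ar. Fully decentralized multi-agent reinforcement learning with networked agents. In \emph{ICML}, 2018.
\end{thebibliography}

\end{document}
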